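# Bound at the Start: A Short Proof and a Correction of the Convergence Theorem for Local Model Space Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Local model space projection (LMSP) is a continual learning method that trains a new task orthogonally to a low-rank subspace of an old one. Its main guarantee, Theorem 3.4 of Shang et al. [2025], has two parts: convergence to the joint optimum for convex losses, and a bound on the joint gradient for non-convex losses. We prove the gradient bound in one line, with smaller constants and fewer hypotheses. Two more lines extend it from the best iterate to every iterate of the run. The theorem cannot be proved in full, because its convex part is false: we give a two-dimensional counterexample that meets every hypothesis. We then identify the actual limit of the update and give a condition at initialization under which neither task loss increases.

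## 1 INTRODUCTION

A continual learning (CL) system receives tasks one after another and must fit each new task without damaging the earlier ones. Orthogonal-projection methods do this by deleting from each gradient its component in a subspace associated with the old tasks. LMSP [Shang et al., 2025] obtains that subspace cheaply from local low-rank approximations.

The main theorem on LMSP concerns the sum $\mathcal F=\mathcal L_1+\mathcal L_2$ of an old and a new task loss. Its published argument, Eqs. (11)–(34) of that paper, expands $\mathcal F$ along the trajectory, estimates the cross terms between the task gradients $g_1$ and $g_2$, and telescopes. However, the resulting bound on $\min_k\|\nabla\mathcal F(W^{(k)})\|^2$ is a sum of nonnegative terms, one of which is $4\sum_i\|g_i(W^{(0)})\|^2$. That term alone dominates $\|\nabla\mathcal F(W^{(0)})\|^2$, so no descent argument is needed.

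The convex part raises a different difficulty. The update never evaluates $g_1$, and nothing in the hypotheses forces its limit to minimize $\mathcal F$.

Our contributions are the following:

- We prove the non-convex inequality at full strength, and in a stronger form, from elementary norm inequalities (Theorem 3.1).
- We disprove the convex assertion (Theorem 3.2). It fails even when the joint optimum lies in the affine space where the iterates move and the projected task gradients point in the same direction.
- We supply valid replacements. Standard arguments give an $\mathcal O(1/N)$ rate for the new task (Theorem 3.3). An angle argument recovers the decrease of $\mathcal F$ that the published proof aims at, under an explicit correlation condition (Theorem 3.4).

## 2 RELATED WORK

We review the algorithms first and then the analyses on which we draw.

**1) Orthogonal Projection in CL.** Orthogonal gradient descent [Farajtabar et al., 2020] and gradient projection memory [Saha et al., 2021] use updates of the form studied here. CUBER [Lin et al., 2022] sorts old tasks into three regimes by gradient correlation, and LMSP adapts those regimes to local subspaces.

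**2) Convergence Analysis.**

- *Joint objective:* The closest work is Appendix A of Shang et al. [2025], which follows the proof of Theorem 1 of Lin et al. [2022]. We know of no other proof of the LMSP theorem and no earlier correction. The displacement estimate in our Appendix A appears in both papers, and comparing a gradient with its initial value is the step in Eqs. (30)–(32) of Shang et al. Our observation is that this step suffices by itself. Lin et al. also remark informally that prolonged training leads to a model specific to the new task, which is the mechanism behind our counterexample.
- *New-task objective:* Peng et al. [2023] interpret orthogonal gradient descent for linear regression as gradient descent on a constrained problem. Tiwari and Ji [2026] prove that projected updates decrease a smooth current-task loss. Theorem 3.3 is the textbook analysis of gradient descent [e.g., Garrigos and Gower, 2023] on an affine space, and we claim no novelty for it.
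- *Backward transfer:* Theorem 2(2) of Lin et al. [2022] controls the old-task loss by assuming positive correlation at every iterate. Theorem 3.4 uses the same kind of condition, with a different step-size restriction, but only at initialization.

## 3 A DIRECT APPROACH TO THE LMSP THEOREM

Section 3.1 fixes the update, Section 3.2 records the published claims, and Section 3.3 states our results.

### 3.1 LOCAL PROJECTION AND THE UPDATE RULE

The weights $W$ lie in a finite-dimensional Euclidean space, with the Frobenius inner product in the case of matrices. Let $\mathcal L_1,\mathcal L_2$ be differentiable, and put $g_i=\nabla\mathcal L_i$ and $\mathcal F=\mathcal L_1+\mathcal L_2$.

Let $\Pi$ be the orthogonal projection onto the local model space of task 1. Our positive results hold for every orthogonal projection $\Pi$. Write $\bar g_i=(I-\Pi)g_i$. The update analyzed by Shang et al. [2025, Eq. (23)] is

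$$W^{(k+1)}=W^{(k)}-\alpha\,\bar g_2(W^{(k)}). \tag{1}$$

We abbreviate

$$a=\|\bar g_1(W^{(0)})\|,\qquad b=\|\bar g_2(W^{(0)})\|,\qquad G=\sum_{i=1}^2\|g_i(W^{(0)})\|^2 .$$

LMSP applies (1) in two regimes, defined by thresholds $\lambda_1,\lambda_2\in(0,1)$. The tasks have *local sufficient projection* if $\|\Pi g_2(W^{(0)})\|\ge\lambda_1\|g_2(W^{(0)})\|$. In Regime 1 this condition fails. In Regime 2 it holds, and the cosine between the old and new task gradients is below $\lambda_2$.

### 3.2 THE PUBLISHED STATEMENT

Theorem 3.4 of Shang et al. [2025] assumes the following, for a number of steps $K\ge1$ and some $\gamma\in(0,1)$:

- **(A1)** Each $\mathcal L_i$ is $B$-Lipschitz, and each $g_i$ is $\frac H2$-Lipschitz.
- **(A2)** $0<\alpha\le\min\{\frac1H,\frac{\gamma a}{HBK}\}$.
- **(A3)** $\lambda_1\ge\sqrt{1-2\frac{2b-a}{\gamma^2a}}$.

With $W^\star=\arg\min\mathcal F$, it makes two claims.

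**Claim 1.** For convex losses, the update (1) converges to $W^\star$.

**Claim 2.** For non-convex losses,

$$\min_{0\le k<K}\|\nabla\mathcal F(W^{(k)})\|^2\le R_K+\frac{2+\gamma^2(5-\lambda_1^2)}{2}\,a^2+4G. \tag{2}$$

In their statement, $R_K=\frac{2}{\alpha K}\sum_{k=0}^{K-1}[\mathcal F(W^{(k)})-\mathcal F(W^\star)]$. Their Eq. (34) has the smaller value $R_K=\frac{2}{\alpha K}[\mathcal F(W^{(0)})-\mathcal F(W^\star)]$. We use only $R_K\ge0$, so we cover both versions.

### 3.3 THEORETICAL PERFORMANCE ANALYSIS

We begin with a strengthening of Claim 2.

**Theorem 3.1.** *Whether or not the losses are convex, the following hold.*

*(1) With no further hypothesis, $\min_{0\le k<K}\|\nabla\mathcal F(W^{(k)})\|^2\le2G$. In particular, inequality (2) holds.*

*(2) Under (A1) and (A2), every $0\le k\le K$ satisfies*

$$\|\nabla\mathcal F(W^{(k)})\|^2\le2\gamma^2a^2+4G .$$

*(3) Under (A1) and (A2), if $\langle\bar g_1(W^{(0)}),\bar g_2(W^{(0)})\rangle\ge0$, then every $0\le k\le K$ satisfies*

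$$\|\nabla\mathcal F(W^{(k)})\|\ge(1-\gamma)a>0 .$$

The entire proof of part (1), and hence of Claim 2, is

$$\min_{0\le k<K}\|\nabla\mathcal F(W^{(k)})\|^2\le\|g_1(W^{(0)})+g_2(W^{(0)})\|^2\le2G. \tag{3}$$

The coefficient of $a^2$ in (2) is at least $1+2\gamma^2$. Part (2) therefore proves (2) with the minimum replaced by a maximum and with $R_K$ deleted, so the simplification does not depend on allowing $k=0$. Part (3) shows that (2) should not be read as convergence to a stationary point. Appendix A contains the proof. We turn next to Claim 1.

**Theorem 3.2.** *There are convex losses on $\mathbb R^2$, a rank-one projection $\Pi$, a point $W^{(0)}$ with $a>0$, and constants $B,H,\gamma$ for which (A1) holds, (A3) holds for every $\lambda_1\in(0,1)$, and the following are true.*

*(1) $\mathcal F$ has a unique minimizer $W^\star$, and $W^\star\in W^{(0)}+\ker\Pi$. For every $K\ge1$, every $\alpha$ satisfying (A2), and every $k\ge0$,*

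$$\|W^{(k)}-W^\star\|\ge\tfrac12,\qquad \mathcal F(W^{(k)})-\mathcal F(W^\star)\ge\tfrac14,\qquad\|\nabla\mathcal F(W^{(k)})\|\ge1 .$$

*Either regime can be obtained by the choice of $\lambda_1$.*

*(2) The losses can be made non-convex while preserving the hypotheses, the iterates, and the bound $\|\nabla\mathcal F(W^{(k)})\|\ge1$.*

Claim 1 thus fails both for the weights and for the loss values. It fails whether $k\to\infty$ at a fixed step size or $K\to\infty$ with shrinking step sizes. Restricting the minimization of $\mathcal F$ to the affine space of the iterates does not rescue it. Appendix B gives the example and locates the gaps in the published argument.

The next result describes what (1) does converge to.

**Theorem 3.3.** *Assume (A1), fix $0<\alpha\le1/H$, and let $\mathcal A=W^{(0)}+\ker\Pi$. The following hold for every $N\ge1$.*

*(1) If $\mathcal L_2$ is convex and has a minimizer $U$ on $\mathcal A$, then*

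$$\mathcal L_2(W^{(N)})-\mathcal L_2(U)\le\frac{\|W^{(0)}-U\|^2}{2\alpha N},$$

*and the iterates converge to a minimizer of $\mathcal L_2$ on $\mathcal A$.*

*(2) If $\mathcal L_2$ is bounded below on $\mathcal A$, then*

$$\min_{0\le k<N}\|\bar g_2(W^{(k)})\|^2\le\frac{4\,[\mathcal L_2(W^{(0)})-\inf_{\mathcal A}\mathcal L_2]}{3\alpha N}.$$

When both losses are convex and $U$ is unique, the iterates therefore converge to a joint minimizer *if and only if* $\nabla\mathcal F(U)=0$. This is the hypothesis missing from Claim 1. The proof is in Appendix C.

Our last result gives a condition under which the old task is not harmed.

**Theorem 3.4.** *Assume (A1), (A2), and $\langle\bar g_1(W^{(0)}),\bar g_2(W^{(0)})\rangle\ge\gamma ab$. Then, for $0\le k<K$,*

$$\mathcal L_1(W^{(k+1)})\le\mathcal L_1(W^{(k)}),\qquad \mathcal F(W^{(k+1)})\le\mathcal F(W^{(k)})-\tfrac{3\alpha}{4}\|\bar g_2(W^{(k)})\|^2 .$$

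The second inequality is the decrease sought in Eq. (27) of Shang et al. [2025], with $\frac{3\alpha}4$ in place of $\frac\alpha2(1-\alpha H)$. Their derivation implicitly takes the initial cosine between the projected gradients to be $1$. Here a cosine of at least $\gamma$ suffices, and (A3) is not needed. The proof is in Appendix D.

## 4 NUMERICAL RESULTS

The example of Appendix B can be evaluated exactly. It has $a=3$, $G=31$ and $\gamma^2=2/3$. Its iterates are $(0,t_k)$, with $\|\nabla\mathcal F(W^{(k)})\|=5-2t_k$ and $0\le t_k\le2\alpha k\le1/\sqrt3$ for $k\le K$. Table 1 compares the bounds. Its entries are valid for every $K$.

Table 1: The squared joint gradient in the example, and bounds on it.

| Quantity | Iterates covered | Value |
|---|---|---|
| Right side of (2) | best | at least 145 |
| Theorem 3.1(1) | best | 62 |
| Theorem 3.1(2) | all $k\le K$ | 136 |
| True value | all $k\le K$ | between 14 and 25 |

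## 5 CONCLUSION

The non-convex inequality of the LMSP theorem already holds at initialization, and the prescribed step size keeps it true throughout the run. The convex assertion is false, because the update minimizes the new loss on an affine space and need not minimize the joint loss. Sufficient correlation at initialization does guarantee that neither loss increases during the $K$ steps. These conclusions concern Theorem 3.4 of Shang et al. [2025] only. We have not assessed their other theorems or their experiments.

# Appendix

## A PROOF OF THEOREM 3.1

*Proof.* (1) This is (3), which takes $k=0$ and applies $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. The right side of (2) is at least $4G$, so (2) follows.

(2) Each step has length at most $\alpha B$, and $\nabla\mathcal F$ is $H$-Lipschitz. For $k\le K$, (A2) therefore gives

$$\|\nabla\mathcal F(W^{(k)})-\nabla\mathcal F(W^{(0)})\|\le H\|W^{(k)}-W^{(0)}\|\le H\alpha BK\le\gamma a. \tag{4}$$

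Hence

$$\|\nabla\mathcal F(W^{(k)})\|^2\le2\gamma^2a^2+2\|\nabla\mathcal F(W^{(0)})\|^2\le2\gamma^2a^2+4G .$$

(3) The sign condition gives $\|\nabla\mathcal F(W^{(0)})\|\ge\|\bar g_1(W^{(0)})+\bar g_2(W^{(0)})\|\ge a$. Now apply (4), and note that (A2) forces $a>0$. □

## B PROOF OF THEOREM 3.2

*Proof.* (1) Let $\phi$ be the loss of Huber [1964] with threshold $3$:

$$\phi(z)=\begin{cases}z^2/2,&|z|\le3,\\ 3|z|-9/2,&|z|>3.\end{cases}$$

It is convex, $|\phi'|\le3$, and $\phi'$ is $1$-Lipschitz. Consider linear regression with $\mathcal L(W,\mathcal D)=\sum_{(x,y)\in\mathcal D}\phi(\langle W,x\rangle-y)$ on the datasets

$$\mathcal D_1=\{(e_1,-3),(e_2,3)\},\qquad\mathcal D_2=\{(e_1,3),(e_2,2)\}.$$

For $W=(s,t)$, the task losses are

$$\mathcal L_1=\phi(s+3)+\phi(t-3),\qquad\mathcal L_2=\phi(s-3)+\phi(t-2).$$

Take $W^{(0)}=0$, and let $\Pi$ project onto the span of $e_1$, the first input of task 1.

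*Hypotheses.* (A1) holds with $B=3\sqrt2$ and $H=2$. We have $g_1(0)=(3,-3)$ and $g_2(0)=(-3,-2)$, so $a=3$ and $b=2$. With $\gamma^2=2/3$, the radicand in (A3) is $0$, so every $\lambda_1\in(0,1)$ is allowed. Condition (A2) reads $0<\alpha\le1/(2\sqrt3K)$.

*Regimes.* Local sufficient projection holds exactly when $\lambda_1\le3/\sqrt{13}$. Both $g_1(0)$ and its local part $\Pi g_1(0)$ have negative inner product with $g_2(0)$. The tasks are therefore in Regime 2 for these $\lambda_1$, and in Regime 1 otherwise.

*Minimizer.* The derivative $\partial_s\mathcal F=\phi'(s+3)+\phi'(s-3)$ has the sign of $s$. The derivative $\partial_t\mathcal F=\phi'(t-3)+\phi'(t-2)$ is nondecreasing and equals $2t-5$ on $[0,5]$. So $W^\star=(0,5/2)\in\ker\Pi$ is the unique minimizer. For $t\in[0,5]$,

$$\mathcal F(0,t)-\mathcal F(W^\star)=(t-\tfrac52)^2,\qquad\nabla\mathcal F(0,t)=(0,2t-5). \tag{5}$$

*Iterates.* For $t\in[0,2]$, the update maps $(0,t)$ to $(0,t+\alpha(2-t))$. By induction,

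$$W^{(k)}=(0,t_k),\qquad t_k=2-2(1-\alpha)^k\in[0,2).$$

The three lower bounds follow from $t_k<2$ and (5).

(2) Replace $\phi$ by the even function $\psi$ that agrees with $\phi$ on $[-3,3]$ and has $\psi'(z)=\max\{6-z,2\}$ for $z\ge3$. This function is non-convex, $|\psi'|\le3$, and $\psi'$ is $1$-Lipschitz. It is also coercive, so $\mathcal F$ still has a minimizer. All residuals along the trajectory lie in $[-3,3]$, so the iterates and their gradients are unchanged. □

**Remark B.1.** In Regime 2, the full LMSP algorithm also learns a linear rescaling of the protected component $\Pi W$. That component is zero throughout this example, so the rescaling has no effect.

**Remark B.2.** The argument in Appendix A of Shang et al. [2025] has three gaps.

- Their Eqs. (21)–(22) apply sufficient projection to differences of gradients, although it is defined only for $g_2(W^{(0)})$.
- Their Eq. (24) needs $\langle\bar g_1(W^{(0)}),\bar g_2(W^{(0)})\rangle\ge ab$, the reverse of the Cauchy–Schwarz inequality. Without a correlation hypothesis, even the decrease of $\mathcal F$ can fail. To see this, change the label $2$ in $\mathcal D_2$ to $-2$. Conditions (A1)–(A3) are unaffected, and $t_k=-2+2(1-\alpha)^k$ strictly decreases. Since $\partial_t\mathcal F=t-1<0$ on $[-2,0]$, the joint loss increases at every step.
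- After their Eq. (28), optimality is inferred from decrease. In our original example, $\mathcal F$ strictly decreases at every step by (5), yet stays at least $1/4$ above its minimum.

## C PROOF OF THEOREM 3.3

*Proof.* Write $v_k=\bar g_2(W^{(k)})$. All iterates lie in $\mathcal A$, and $\langle g_2(W^{(k)}),z\rangle=\langle v_k,z\rangle$ for every $z\in\ker\Pi$.

We use the standard descent lemma: if $\nabla f$ is $L$-Lipschitz, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. With $L=H/2$ and $\alpha H\le1$, it gives

$$\mathcal L_2(W^{(k+1)})\le\mathcal L_2(W^{(k)})-\tfrac{3\alpha}4\|v_k\|^2. \tag{6}$$

Summing over $k<N$ proves part (2).

For part (1), convexity gives $\mathcal L_2(W^{(k)})-\mathcal L_2(U)\le\langle v_k,W^{(k)}-U\rangle$. Combining this with (6),

$$
\begin{aligned}
0\le\mathcal L_2(W^{(k+1)})-\mathcal L_2(U)&\le\langle v_k,W^{(k)}-U\rangle-\tfrac\alpha2\|v_k\|^2\\
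&=\frac{\|W^{(k)}-U\|^2-\|W^{(k+1)}-U\|^2}{2\alpha}.
\end{aligned}\tag{7}
$$

Summing (7) over $k<N$ and using the monotonicity in (6) gives the rate.

By (7), the iterates are bounded, so they have a cluster point $U'\in\mathcal A$. By the rate, $U'$ minimizes $\mathcal L_2$ on $\mathcal A$. Applying (7) with $U'$ in place of $U$ shows that $\|W^{(k)}-U'\|$ is nonincreasing. It tends to zero along a subsequence, so $W^{(k)}\to U'$. □

## D PROOF OF THEOREM 3.4

*Proof.* If $b=0$, the iterates are constant, so assume $b>0$. By (A1) and (A2), $0<a\le B$, and hence $\alpha H\le\gamma/K$. Put $\theta=\arcsin\gamma$ and $v_k=\bar g_2(W^{(k)})$.

We use the triangle inequality for angles and the following fact. For $x\ne0$ and $m\ge1$,

$$\|y-x\|\le\tfrac\gamma m\|x\|\quad\Longrightarrow\quad y\ne0\ \text{ and }\ \angle(x,y)\le\tfrac\theta m. \tag{8}$$

To verify it, let $\rho=\gamma/m<1$. Then $y\ne0$, and

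$$2\langle x,y\rangle\ge\|y\|^2+(1-\rho^2)\|x\|^2\ge2\sqrt{1-\rho^2}\,\|x\|\|y\|.$$

So $\angle(x,y)\le\arcsin\rho$, which is at most $\theta/m$ by convexity of $\arcsin$ on $[0,1]$.

Fix $k<K$ and a point $Z$ on the segment from $W^{(k)}$ to $W^{(k+1)}$. We bound three angles.

- Smoothness gives $\|v_{j+1}-v_j\|\le\frac{\alpha H}2\|v_j\|\le\frac\gamma{2K}\|v_j\|$ for every $j$. Applying (8) $k$ times shows that $v_k\ne0$ and $\angle(v_0,v_k)\le\theta/2$.
- The correlation hypothesis says that $\angle(\bar g_1(W^{(0)}),v_0)\le\arccos\gamma=\pi/2-\theta$.
- By (4), $\|Z-W^{(0)}\|\le\gamma a/H$, so $\|\bar g_1(Z)-\bar g_1(W^{(0)})\|\le\gamma a/2$. By (8), $\angle(\bar g_1(Z),\bar g_1(W^{(0)}))\le\theta/2$.

Adding these gives $\angle(\bar g_1(Z),v_k)\le\pi/2$. Hence $\langle g_1(Z),v_k\rangle=\langle\bar g_1(Z),v_k\rangle\ge0$ on the whole segment. The mean value theorem now gives $\mathcal L_1(W^{(k+1)})\le\mathcal L_1(W^{(k)})$, and adding (6) gives the inequality for $\mathcal F$. □
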